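# A SARD THEOREM FOR MINIMIZERS AND GENERIC OPTIMALITY CONDITIONS FOR NONLINEAR PROGRAMMING PROBLEMS WITH $C^{1,\alpha}$-CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We perturb a nonlinear programming problem in $n\ge2$ variables by adding a linear term to the objective and constants to the constraints. For inequality constraints of class $C^{1,\alpha}$ with $\alpha\ge (n-1)/(n+1)$, and any lower semi-continuous objective, we prove that for almost every perturbation the active gradients are linearly independent at every local minimizer. The exponent is sharp in each dimension. The conclusion also holds for $C^1$-constraints which admit approximate Hessians everywhere. Equality constraints are allowed wherever their own gradients are independent. If the objective is also of class $C^{1,\alpha}$, then strict complementarity and quadratic growth are generic for the same range of $\alpha$.

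## 1. Introduction

This work is motivated by the second-order theory of Jeyakumar and Wang [11] for problems whose data are continuously differentiable but need not have Lipschitz gradients. Their necessary conditions, like those of [10] for $C^{1,1}$-data, rest on a constraint qualification, and take an explicit form when the active gradients are linearly independent. We ask how smooth the data must be for this hypothesis to hold in almost all problems.

For smooth data the hypothesis is justified by a theorem of Spingarn and Rockafellar [14]. If the objective is $C^2$ and the constraints are $C^n$ on $\mathbb R^n$, then after almost every linear perturbation of the objective and constant perturbation of the constraints, all local minimizers satisfy linear independence, strict complementarity and the second-order sufficient condition. Linear independence is obtained there, as in [13], from Sard's theorem. That theorem holds for $C^{n-1,1}$-functions [2] and fails for $C^{n-1}$-functions [16], so it does not reach the problems of [11]. Other genericity results use convexity [6] or semi-algebraicity [3, 5]. Clarke [4] proved that multipliers exist for almost every right-hand side of Lipschitz inequality constraints, but this does not give independence of the gradients.

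We show that at minimizers the order of smoothness required is $2n/(n+1)$ rather than $n$. Throughout, $n\ge2$ and
$$\alpha_n=\frac{n-1}{n+1}.$$
For inequality constraints our results are as follows.

1. If the constraints are $C^{1,\alpha_n}$, or are $C^1$ and admit approximate Hessians everywhere, then linear independence holds at all local minimizers for almost every perturbation. The objective need only be lower semi-continuous (Theorem 3.2).
2. For $0<\alpha<\alpha_n$ there is a problem with $C^{1,\alpha}$-data and one constraint in which, for a set of perturbations of positive measure, the constraint is active and has zero gradient at the unique global minimizer. We also find all pairs of Hölder exponents in $(0,1]$, for the gradients of the objective and of the constraints, which make linear independence generic (Theorem 4.1).
3. Linear independence, strict complementarity and quadratic growth are together generic for all $C^{1,\alpha}$-data if and only if $\alpha\ge\alpha_n$ (Corollary 5.1).

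Since the objective in the first result need have no derivative, that result cannot be obtained by counting dimensions in the Kuhn-Tucker system. Instead we observe that degenerate minimizers depend almost monotonically on the linear perturbation. We then apply Minty's change of variables [12] (see also [1]) with a coefficient adapted to the scale.

The paper is organized as follows. Section 2 describes the perturbed problems and the structure of functions with approximate Hessians. Section 3 proves generic linear independence, and Section 4 shows that the exponents are sharp. Section 5 treats strict complementarity and second-order conditions.

## 2. Perturbed problems & approximate Hessians

For $v\in\mathbb R^n$ and $b\in\mathbb R^m$ consider the problem

$$P(v,b)\qquad \text{Minimize } f_v(x):=f(x)-\langle v,x\rangle$$
$$\text{subject to } g_i(x)\le b_i,\ i=1,\dots,p;\qquad g_i(x)=b_i,\ i=p+1,\dots,m.$$

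Here $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semi-continuous and the $g_i$ are $C^1$. Minimizers are required to have finite value. We write $I(x)=\{i: g_i(x)=b_i\}$ and $g_J=(g_j)_{j\in J}$. A function is $C^{1,\alpha}$ if its gradient is locally $\alpha$-Hölder. The outer Lebesgue measure of $E$ is $|E|$, and $C$ denotes a constant which may change from line to line.

DEFINITION 2.1. A local minimizer $x$ of $P(v,b)$, where $f$ is $C^1$, is **nondegenerate** if the following hold.

(LI) The vectors $\nabla g_i(x)$, $i\in I(x)$, are linearly independent.

(SC) $\nabla f_v(x)+\sum_{i\in I(x)}\lambda_i\nabla g_i(x)=0$ for some $\lambda$ with $\lambda_i>0$ for each active inequality.

(QG) For some $c>0$, $f_v(y)\ge f_v(x)+c|y-x|^2$ for all feasible $y$ near $x$.

For a closed ball $B$, the minimum of $f_v$ over the feasible points in $B$ is lower semi-continuous in $(v,b)$. Using balls with rational centre and radius, we see that the triples $(x,v,b)$ for which $x$ is a local minimizer form a Borel set. The exceptional sets of parameters considered below are therefore projections of Borel sets. Such sets are Lebesgue measurable [8, §2.2], and we apply Fubini's theorem to them without further comment.

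The following consequence of Alexandrov's theorem [7, §6.4] is standard.

LEMMA 2.1. *Let $S$ be a compact set on which $f\not\equiv+\infty$. For almost every $v$, the function $f_v$ has a unique minimizer $x$ on $S$, and $f_v(y)\ge f_v(x)+c|y-x|^2$ on $S$ for some $c>0$. Hence (QG) holds at all local minimizers of $P(v,b)$ for almost every $(v,b)$.*

PROOF. The function $\phi(v)=-\min_S f_v$ is convex and Lipschitz, and each minimizer is a subgradient of $\phi$ at $v$. For almost every $v$ we thus have $x=\nabla\phi(v)$ and, for some $K>0$ and all $w\in\mathbb R^n$, $y\in S$,
$$-f_{v+w}(y)\le\phi(v+w)\le\phi(v)+\langle x,w\rangle+K|w|^2 .$$
Take $w=(y-x)/(2K)$. For the last assertion, fix $b$ and intersect the feasible set with rational balls. ∎

DEFINITION 2.2 ([11]). A compact set $\partial_*^2g(x)$ of $n\times n$ matrices is an **approximate Hessian** of the $C^1$-function $g$ at $x$ if, for all $u,w\in\mathbb R^n$,
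$$\limsup_{t\downarrow0}\frac{\langle w,\nabla g(x+tu)-\nabla g(x)\rangle}{t}\le\max_{M\in\partial^2_*g(x)}\langle Mw,u\rangle .$$

Every $C^{1,1}$-function admits approximate Hessians everywhere. So does a primitive of $t^2\sin(e^{1/t^2})$, which lies in no class $C^{1,\alpha}$. The next proposition is proved by a classical cone argument. It assumes neither local boundedness nor semi-continuity of $\partial_*^2 g$.

PROPOSITION 2.1. *Suppose that the $C^1$-function $g$ admits an approximate Hessian at every point. Then $\nabla g$ is Fréchet differentiable almost everywhere. Moreover, $\mathbb R^n$ is a countable union of compact sets $A$ on each of which $\nabla g$ is Lipschitz and*
$$|g(y)-g(x)-\langle\nabla g(x),y-x\rangle|\le C|y-x|^s,\qquad x,y\in A,\tag{2.1}$$
*with $s=2$.*

PROOF. Put $F=\nabla g$. For a positive integer $k$ and a closed ball $U$ with rational centre $u_0$ and rational radius $\rho$, consider the closed set
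$$A=\{x: |F(x+tu)-F(x)|\le kt\ \text{ for all } u\in U,\ 0\le t\le1/k\}.$$
By Definition 2.2, $|F(x+tu)-F(x)|=O(t)$ for each $x$ and $u$. Baire's theorem, applied in the variable $u$, shows that the sets $A$ cover $\mathbb R^n$.

Let $x,y\in A$ and $t=|x-y|/\rho\le1/k$. The point $z=x+tu_0$ lies in $y+tU$, so $|F(x)-F(y)|\le2kt$. Integration along $[x,z]$ and $[y,z]$ gives
$$g(x)+\langle F(x),z-x\rangle=g(y)+\langle F(y),z-y\rangle+O(t^2),$$
and (2.1) follows for this pair. Cutting $A$ into small compact pieces proves the second assertion.

If $x\in A$ is a density point of $A$ and $t=|y-x|$ is small, then $A$ meets the ball $y-tU$. Hence $|F(y)-F(x)|=O(|y-x|)$ as $y\to x$. Stepanov's theorem [8, 3.1.9] gives the first assertion. ∎

## 3. Generic linear independence

In what follows, an *$r$-grid* is a tiling of $\mathbb R^n$ by a lattice of cubes of diameter $r$.

LEMMA 3.1. *Let $1<s<2$ and $\eta,\rho,R>0$. Let $\Gamma$ be a compact set of pairs $(x,v)\in\mathbb R^n\times\mathbb R^n$ with $|x|\le R$. Suppose that*
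$$\langle v-v',x-x'\rangle\ge-\eta|x-x'|^s\tag{3.1}$$
*whenever $(x,v),(x',v')\in\Gamma$ and $|x-x'|<\rho$. Put $\Gamma(Q)=\{v:(x,v)\in\Gamma\text{ for some }x\in Q\}$. Then, for all small $r$, the closed cubes $Q$ of an $r$-grid satisfy*
$$\sum_Q|\Gamma(Q)|\le c_n(\eta R)^n\,r^{n(s-2)},$$
*where $c_n$ depends only on $n$.*

PROOF. Let $|v|\le K$ on $\Gamma$, let $c_Q$ be the centre of $Q$, and put $t=5\eta r^{s-2}$. Note that $t\to\infty$ as $r\to0$. We show that the sets $\Gamma(Q)+tc_Q$ have bounded overlap.

Suppose that $v+tc_Q=v'+tc_{Q'}$, where $(x,v),(x',v')\in\Gamma$, $x\in Q$, $x'\in Q'$ and $D:=|c_Q-c_{Q'}|\ge2r$. Then $D\le2K/t$, so $|x-x'|\le 3D/2<\rho$ for small $r$. Now
$$\langle v-v',x-x'\rangle=-t\langle c_Q-c_{Q'},x-x'\rangle\le-tD(D-r)\le-\tfrac52\eta r^{s-2}D^2,$$
whereas $\eta|x-x'|^s\le\frac94\eta D^s\le\frac94\eta r^{s-2}D^2$. This contradicts (3.1).

So the overlap is bounded in terms of $n$. For small $r$, all the translated sets lie in the ball about $0$ of radius $K+t(R+r)\le2tR$, and the estimate follows. ∎

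The next theorem says that a sufficiently flat constraint is almost never active, even though its set of values may have positive measure.

THEOREM 3.1. *Let $Z\subset\mathbb R^n$ be compact, let $s=2n/(n+1)$, and let $g:Z\to\mathbb R$ satisfy*
$$|g(x)-g(y)|\le H|x-y|^s,\qquad x,y\in Z,\tag{3.2}$$
*for some $H>0$. Let $f$ be lower semi-continuous and put*
$$W(v,b)=\inf\{f_v(x):x\in Z,\ g(x)\le b\}.$$
*Then the set $E$ of $(v,b)\in\mathbb R^n\times\mathbb R$ for which $W(v,b)$ is finite and is attained at a point with $g(x)=b$ has measure zero.*

PROOF. For each $(v,b)\in E$ choose such a point $x(v,b)$. The function $W$ is Borel and is nonincreasing in $b$. Hence $\lambda(v,b)=-\partial W(v,b)/\partial b$ exists and is finite almost everywhere on $E$. It suffices to prove that, for each $K$, the part $E_K$ of $E$ on which $|v|\le K$ and $0\le\lambda\le K$ is null.

Fix $\varepsilon>0$. Let $E_K^\delta$ consist of those $(v,b)\in E_K$ for which
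$$W(v,b')\ge W(v,b)-\lambda(v,b)(b'-b)-\varepsilon|b'-b|\quad\text{whenever }|b'-b|\le\delta .$$
These sets increase to $E_K$ as $\delta\downarrow0$. Divide $E_K^\delta$ into at most $K/\varepsilon+1$ sets on each of which $\lambda$ varies by at most $\varepsilon$, and let $G$ be one of them.

Take $(v,b),(v',b')\in G$ with $|b-b'|\le\delta$, and let $x,x'$ be the chosen minimizers. Since $f_v(x')\ge W(v,b')$, we have
$$f_v(x')-f_v(x)\ge-\lambda(v,b)(b'-b)-\varepsilon|b'-b|.$$
Adding the same inequality with the two points exchanged, and using $b=g(x)$ and $b'=g(x')$, we get
$$\langle v'-v,x'-x\rangle\ge-3\varepsilon|b'-b|\ge-3\varepsilon H|x'-x|^s .$$
Thus the closure $\Gamma$ of $\{(x(v,b),v):(v,b)\in G\}$ satisfies (3.1) with $\eta=3\varepsilon H$ and $\rho=(\delta/H)^{1/s}$.

The set $G$ is covered by the products $\Gamma(Q)\times g(Z\cap Q)$, and $g(Z\cap Q)$ has diameter at most $Hr^s$. Since $s+n(s-2)=0$, Lemma 3.1 gives
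$$|G|\le Hr^s\sum_Q|\Gamma(Q)|\le C\varepsilon^n,$$
where $C$ depends only on $n$, $H$ and $Z$. Summing over $G$ and letting $\delta\downarrow0$, we obtain $|E_K|\le C(K/\varepsilon+1)\varepsilon^n$. This tends to zero with $\varepsilon$, because $n\ge2$. ∎

We can now prove the main result.

THEOREM 3.2. *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semi-continuous. Suppose that each $g_i$ either is $C^{1,\alpha_n}$, or is $C^1$ and admits an approximate Hessian at every point. Then for almost every $(v,b)$, at every local minimizer of $P(v,b)$, no gradient of an active inequality constraint is a linear combination of the other active gradients.*

*In particular, for these $(v,b)$, (LI) holds at every local minimizer at which the gradients of the equality constraints, if there are any, are linearly independent.*

PROOF. Put $s=1+\alpha_n=2n/(n+1)$. By Taylor's formula or Proposition 2.1, $\mathbb R^n$ is covered by countably many compact sets $A$ on which all the $g_j$ satisfy (2.1).

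Fix $i\le p$ and all the $b_j$ with $j\ne i$. Take one of the sets $A$, a rational closed ball $B$, an index set $J\not\ni i$ and an integer $K$. Define
$$Z=\Big\{x\in A\cap B:\ g_J(x)=b_J,\ \ \nabla g_i(x)=\sum_{j\in J}\mu_j\nabla g_j(x)\text{ for some }|\mu|\le K\Big\}.$$
This set is compact. If $x,y\in Z$ and $\mu$ corresponds to $x$, then $h=g_i-\sum_J\mu_jg_j$ has zero gradient at $x$. So (2.1) yields
$$|g_i(y)-g_i(x)|=|h(y)-h(x)|\le C|y-x|^s .$$
Hence Theorem 3.1 applies to $Z$ and $g_i$, and gives a null set of pairs $(v,b_i)$.

Let $x$ be a local minimizer at which $i$ is active and $\nabla g_i(x)$ is a combination of the other active gradients. Take $J=I(x)\setminus\{i\}$. Choose $B\ni x$ so small that the inactive constraints hold on $B$ and $x$ is optimal among the feasible points of $B$. For suitable $A$ and $K$ we have $x\in Z$, and $x$ minimizes $f_v$ on $\{y\in Z:g_i(y)\le b_i\}$. So $(v,b_i)$ lies in one of the countably many null sets just obtained. Fubini's theorem completes the proof. ∎

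EXAMPLE 3.1. Let $n\ge3$, and let $g\in C^{n-1}$ be Whitney's function [16], which is nonconstant on an arc of critical points. If $f=-g$ and $v=0$, every point of $\{g=b\}$ minimizes $f$ subject to $g\le b$. So the linear perturbation cannot be omitted from Theorem 3.2. If $f$ is zero on the arc and $+\infty$ elsewhere, every minimizer of $f_v$ subject to $g=b$ is a critical point of $g$. So the proviso on equality constraints cannot be omitted either.

When the objective is smooth enough, the constraints may be rougher. To show this we use the following case of [9, Theorem 1.1].

*If $G:\mathbb R^n\to\mathbb R^k$ is $C^{1,\alpha}$ and $k\le n$, then for almost every $c$ the set $\{x:G(x)=c,\ \operatorname{rank}\nabla G(x)<k\}$ has zero $(n-k-\alpha)$-dimensional Hausdorff measure. It is empty if $n-k-\alpha\le0$.*

PROPOSITION 3.1. *Let $p=m$ and $0<\alpha,\beta\le1$. Let $f$ be $C^{1,\beta}$ and let the $g_i$ be $C^{1,\alpha}$. Suppose that*
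$$1+\alpha\ge n(1-\beta),\qquad\text{and either } m=1\text{ or }\alpha\ge (n-2)/n.\tag{3.3}$$
*Then (LI) holds at every local minimizer of $P(v,b)$ for almost every $(v,b)$.*

PROOF. We first recall Clarke's argument [4]. The optimal value on a rational closed ball is monotone along the lines $b+t(1,\dots,1)$. So it has a finite derivative in this direction at almost every parameter at which it is finite. For such parameters, a minimizer in the interior of the ball is an unconstrained local minimizer of
$$f_v+N\max\{0,g_1-b_1,\dots,g_m-b_m\}$$
for some $N$. Hence for almost every $(v,b)$ all local minimizers have Kuhn-Tucker multipliers.

Suppose that (LI) fails at such a minimizer $x$. Let $J\subset I(x)$ index a basis for the span of the active gradients, take $i\in I(x)\setminus J$, and put $d=n-|J|$. Then
$$v=\nabla f(x)+\sum_{j\in J}\lambda_j\nabla g_j(x)\tag{3.4}$$
for some $\lambda$, and $x$ lies in the set $\Sigma_b$ of critical points of $g_{J\cup\{i\}}$ on the level $b_{J\cup\{i\}}$. If $d=0$, this map has a null range. If $d\ge1$, then for almost every $b$ the set $\Sigma_b$ is empty or has zero Hausdorff measure of dimension $d-1-\alpha>0$.

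Put $\gamma=\beta$ if $J=\emptyset$, and $\gamma=\min(\alpha,\beta)$ otherwise. By (3.3), $\gamma d\ge d-1-\alpha$. Let $x$ range over a set of diameter $r\le1$, with $|x|,|\lambda|\le K$. The vectors (3.4) then stay within $O(r^\gamma)$ of a bounded part of an affine subspace of dimension $n-d$. They therefore fill a set of measure $O(r^{\gamma d})=O(r^{d-1-\alpha})$. Summing over coverings of $\Sigma_b$ shows that the possible $v$ form a null set. ∎

## 4. Sharpness of the exponents

As in Whitney's example [16], we construct a function which is flat on a Cantor set and maps it onto a set of positive measure. The additional task is to make the points of the Cantor set global minimizers for a set of perturbations of positive measure.

PROPOSITION 4.1. *Let $0<\alpha\le\beta$ and $1+\alpha<n(1-\beta)$. There are $f\in C^{1,\beta}(\mathbb R^n)$, $g\in C^{1,\alpha}(\mathbb R^n)$ and compact sets $V\subset\mathbb R^n$, $Y\subset\mathbb R$ of positive measure with the following property. For every $(v,b)\in V\times Y$, the function $f_v$ has a unique global minimizer $z$ on $\{g\le b\}$, and*
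$$g(z)=b,\qquad\nabla g(z)=0 .$$

PROOF. Put $s=1+\alpha$, $\sigma=1+\beta$ and $\kappa=\sigma/s\ge1$. Choose positive integers $a,d$ such that, with $w=a+d+2$,
$$nd>sw,\qquad w+a>\kappa nd.\tag{4.1}$$
This is possible with $w$ large and $d/w$ slightly greater than $s/n$, because $2-s/n>\sigma$. Note that (4.1) implies $a>\beta w$.

We say that a positive sequence $t_k$ has *order* $\ell$ if $\log_2t_k=-\ell k^2/2+O(k)$. A sequence of larger order is bounded by a constant multiple of one of smaller order.

*Step 1: the Cantor sets.* For a positive integer $\ell$, start at stage 1 with $[0,1]$. At stage $k\ge2$, divide each interval of stage $k-1$ into $2^{\ell k}$ equal *parts*, and keep from each part the concentric closed interval of relative length $1-2^{-k}$. The resulting set $\mathcal K_\ell$ has positive measure. The $k$th *digit* of a point of $\mathcal K_\ell$ is the number, counted from $0$, of the part containing it. If the digits of two points first differ at stage $k$, then their distance is at most a quantity of order $\ell$, and they are separated by a gap whose length is at least such a quantity.

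Put $V=(\mathcal K_a)^n$, $Y=\mathcal K_{nd}$ and $r_k=2^{-wk(k+1)/2}$. Let $\rho_k$ be the length of the parts at stage $k$ of $\mathcal K_a$. For $t\in\mathcal K_a$, let $i_k(t)$ be its $k$th digit and $l_k(t)$ the left end of its interval of stage $k-1$. Write the $k$th digit of $b\in Y$ in base $2^{dk}$ as $(j_{k1}(b),\dots,j_{kn}(b))$. For $\nu=1,\dots,n$ define
$$X_{k\nu}(t,b)=r_k\big(i_k(t)+2^{ak}j_{k\nu}(b)\big),$$
$$\phi_{k\nu}(t,b)=r_k\int_{l_k(t)}^t\Big(\Big\lfloor\frac{u-l_k(t)}{\rho_k}\Big\rfloor+2^{ak}j_{k\nu}(b)\Big)\,du .$$
Since $r_k2^{(a+d)k}=4^{-k}r_{k-1}$, we have
$$0\le\sum_{h>k}X_{h\nu}\le\tfrac13 4^{-k}r_k,\qquad 0\le\sum_{h>k}\phi_{h\nu}\le\tfrac134^{-k}r_k\rho_k\tag{4.2}$$
for $k\ge1$, where $\rho_1=1$. On $V\times Y$ put
$$X(v,b)=\Big(\sum_{k\ge2}X_{k\nu}(v_\nu,b)\Big)_{\nu=1}^n,\qquad\phi_0(v,b)=\sum_{\nu=1}^n\sum_{k\ge2}\phi_{k\nu}(v_\nu,b).$$
The map $X$ is continuous, so $Z=X(V\times Y)$ is compact.

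*Step 2: separation.* Let $z=X(v,b)$ and $z'=X(v',b')$, and let $k$ be the first stage at which some digit of $(v,b)$ differs from that of $(v',b')$. In some coordinate the $k$th terms of $z$ and $z'$ differ by at least $r_k$. So $|z-z'|\ge r_k/2$ by (4.2). Since $a>\beta w$ and $nd>sw$, comparison of orders gives
$$|v-v'|\le C|z-z'|^\beta,\qquad|b-b'|\le C|z-z'|^s.\tag{4.3}$$
In particular $X$ is injective.

*Step 3: convexity in $v$.* Fix $b$ and $\nu$. Let the digits of $t,t'\in\mathcal K_a$ first differ at stage $k$, and put
$$D_h=\phi_{h\nu}(t,b)-\phi_{h\nu}(t',b)-X_{h\nu}(t',b)(t-t').$$
Then $D_h=0$ for $h<k$. Let $e$ be the distance from $t$ to the part of stage $k$ which contains $t'$. We have
$$D_k\ge r_ke,\qquad e\ge2^{-k-1}\rho_k,\qquad |t-t'|\le e+\rho_k .$$
By (4.2), and since $k\ge2$,
$$\Big|\sum_{h>k}D_h\Big|\le\tfrac134^{-k}r_k(e+2\rho_k)\le\tfrac12r_ke .$$
So $\sum_hD_h\ge2^{-k-2}r_k\rho_k$, which has order $w+a<a\sigma/\beta$. Summing over the coordinates, we find $c>0$ such that
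$$\phi_0(v,b)-\phi_0(v',b)-\langle X(v',b),v-v'\rangle\ge c|v-v'|^{\sigma/\beta}.\tag{4.4}$$

*Step 4: monotonicity in $b$.* Let $\psi(b)$ be the sum of $|G|^\kappa$ over the bounded gaps $G$ of $Y$ to the left of $b$. Suppose that $b'<b$ in $Y$ and that their digits first differ at stage $k$. Then $\psi(b)-\psi(b')$ is at most $(b-b')^\kappa$, and at least a quantity of order $\kappa nd$. By (4.2), $|\phi_0(v,b)-\phi_0(v,b')|$ is at most a quantity of order $w+a>\kappa nd$. Hence, for a large constant $N_0$, the function $\phi=\phi_0+N_0\psi$ satisfies
$$0<\phi(v,b)-\phi(v,b')\le C(b-b')^\kappa,\qquad b'<b.\tag{4.5}$$
It also satisfies (4.4).

*Step 5: the data.* For $z=X(v,b)$ put
$$f_0(z)=\langle v,z\rangle-\phi(v,b),\qquad g_0(z)=b .$$
For $z'=X(v',b')$, inequality (4.4) at $b'$ gives
$$R(z,z'):=f_0(z')-f_0(z)-\langle v,z'-z\rangle\ge c|v-v'|^{\sigma/\beta}+\phi(v,b)-\phi(v,b').\tag{4.6}$$
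By (4.3) and (4.5), $R(z,z')\ge-C|z-z'|^\sigma$. Also
$$R(z,z')+R(z',z)=\langle v'-v,z'-z\rangle\le C|z-z'|^\sigma,$$
so $|R(z,z')|\le C|z-z'|^\sigma$. By this estimate and (4.3), Whitney's extension theorem [15, Chapter VI] extends $f_0$ and $g_0$ to $\mathbb R^n$. The extensions have globally Hölder gradients, of exponents $\beta$ and $\alpha$ respectively, and $\nabla f_0(z)=v$, $\nabla g_0(z)=0$ on $Z$.

Let $\delta$ be the regularized distance to $Z$ [15, Chapter VI]. It is comparable to the distance to $Z$, and off $Z$ it is smooth with $|\nabla\delta|+\delta|\nabla^2\delta|\le C$. Therefore
$$f=f_0+N\delta^\sigma\in C^{1,\beta},\qquad g=g_0+N\delta^s\in C^{1,\alpha},$$
and the added terms vanish on $Z$ together with their gradients.

Let $y\in\mathbb R^n$, let $z'=X(v',b')$ be a nearest point of $Z$, and put $e=|y-z'|$. Given $N'$, we can choose $N$, independently of $y$, so that
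$$g(y)\ge b',\qquad f(y)\ge f(z')+\langle v',y-z'\rangle+N'e^\sigma .$$
The exponents $\sigma$ and $\sigma/\beta$ are conjugate. So for large $N'$, Young's inequality and (4.6) give, for every $z=X(v,b)$,
$$f_v(y)-f_v(z)\ge\tfrac c2|v-v'|^{\sigma/\beta}+e^\sigma+\phi(v,b)-\phi(v,b').$$
If $g(y)\le b$, then $b'\le b$. By (4.5) the right-hand side is then positive unless $y=z$. ∎

THEOREM 4.1. *Let $p=m\ge1$ and $0<\alpha,\beta\le1$. The following are equivalent.*

(i) *For all $f\in C^{1,\beta}(\mathbb R^n)$ and $g_1,\dots,g_m\in C^{1,\alpha}(\mathbb R^n)$, condition (LI) holds at every local minimizer of $P(v,b)$ for almost every $(v,b)$.*

(ii) *Either $\alpha\ge\alpha_n$ or (3.3) holds.*

*If (ii) fails, there are such data for which, on a set of parameters of positive measure, an active constraint has zero gradient at the unique global minimizer.*

PROOF. Theorem 3.2 and Proposition 3.1 show that (ii) implies (i). Suppose that (ii) fails. Unused constraints may be taken as $g_i=0$ with $b_i>0$.

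Assume first that $1+\alpha<n(1-\beta)$. The inequality $\alpha<\alpha_n$ means that $1+\alpha<n(1-\alpha)$. So Proposition 4.1 applies with $\max(\alpha,\beta)$ in place of $\beta$.

Otherwise $m\ge2$ and $\alpha<(n-2)/n=\alpha_{n-1}$. Let $F,G\in C^{1,\alpha}(\mathbb R^{n-1})$ and $V,Y$ be given by Proposition 4.1. For $x=(y,t)$ put
$$f=0,\qquad g_1(x)=F(y)-t,\qquad g_2(x)=G(y).$$
Let $v=\theta(u,-1)$ with $\theta>0$ and $u\in V$, and let $b_2\in Y$. The problem reduces to minimizing $F(y)-\langle u,y\rangle$ subject to $G(y)\le b_2$, with $t=F(y)-b_1$. At its unique solution $g_2$ is active and $\nabla g_2=0$. ∎

Thus the Mangasarian-Fromovitz qualification, which excludes zero active gradients, has the same thresholds as (LI). Since $\alpha_n\to1$, no Hölder exponent below $1$ serves in all dimensions.

## 5. Strict complementarity & second-order conditions

THEOREM 5.1. *Assume one of the following:*

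(a) *$f$ and the $g_i$ are $C^1$, and the $g_i$ admit approximate Hessians at every point;*

(b) *$f$ and the $g_i$ are $C^{1,\alpha_n}$.*

*Then, for almost every $(v,b)$, every local minimizer of $P(v,b)$ at which the gradients of the equality constraints are linearly independent is nondegenerate.*

PROOF. By Theorem 3.2 and Lemma 2.1, we need only exclude minimizers which satisfy (LI) and have a zero multiplier for an active inequality. Put $s=2$ in case (a). In case (b) put $\alpha=\alpha_n$ and $s=1+\alpha$.

Fix an active set $I$, an inequality index $i\in I$ and all $b_j$ with $j\ne i$. Put $J=I\setminus\{i\}$, $M=\{g_J=b_J\}$ and $c=b_i$. Let $B$ be a closed ball in an open set on which $g_I$, together with $n-|I|$ of the variables, forms a coordinate system. Let $A\subset\operatorname{int}B$ be a compact set on which $g_i$ satisfies (2.1).

Let $\mathcal E$ be the set of $(v,c)$, $|v|\le K$, for which there is a point $x\in A\cap M$ such that

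- $g_i(x)=c$ and $x$ minimizes $f_v$ on $\{y\in B\cap M:g_i(y)\le c\}$;
- $\nabla f_v(x)$ is a linear combination of the $\nabla g_j(x)$, $j\in J$.

Countably many choices of $A$, $B$, $K$ account for all the minimizers in question. So it suffices to show that $\mathcal E$ is null.

For $y\in A\cap M$ and $|t|\le t_0$, with $t_0$ small, let $y^t\in B\cap M$ be obtained from $y$ by adding $t$ to the coordinate $g_i$ and keeping the others. The vector $e(y)=\frac{d}{dt}y^t|_{t=0}$ is continuous in $y$, is orthogonal to $\nabla g_j(y)$ for $j\in J$, and satisfies $\langle\nabla g_i(y),e(y)\rangle=1$. Put
$$\ell_v(y)=\langle\nabla f_v(y),e(y)\rangle,\qquad \Delta_v(y)=f_v(y)-f_v(x).$$
Then $\ell_v(x)=0$. In case (b) the coordinates are $C^{1,\alpha}$, so
$$f_v(y^t)\le f_v(y)+t\ell_v(y)+C|t|^s.\tag{5.1}$$

*Step 1: an estimate in case (b).* Fix $v$, and let $c$ be a density point of the corresponding section of $\mathcal E$ which belongs to that section. Let $y\in B\cap M$ have $g_i(y)=c+t$, with $t>0$ small. The section contains some $c'\in[c+t,c+2t]$. If $x'$ is the associated minimizer, (5.1) gives
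$$f_v(y)\ge f_v(x')\ge f_v\big((x')^{c-c'}\big)-Ct^s\ge f_v(x)-Ct^s .$$
Since $f_v$ is bounded on $B$, it follows that
$$\Delta_v(y)\ge-K'|g_i(y)-c|^s\quad\text{on }B\cap M$$
for some $K'$. After discarding a null set and dividing $\mathcal E$ into countably many pieces, we may take $K'$ fixed.

Now let $y\in A\cap M$ and $g_i(y)=c$. Applying the last inequality to $y^t$ and using (5.1), we get $\Delta_v(y)+t\ell_v(y)+C|t|^s\ge0$ for $|t|\le t_0$. Take $|t|$ to be a small fixed multiple of $\Delta_v(y)^{1/s}$, or let $t\to0$ if $\Delta_v(y)=0$. With the appropriate sign of $t$ this gives
$$|\ell_v(y)|\le C\Delta_v(y)^{\alpha/s}.\tag{5.2}$$

*Step 2: growth.* From now on fix $c$. Let $E$ be the corresponding section of $\mathcal E$, and put $S=\{y\in A\cap M:g_i(y)=c\}$. By Lemma 2.1 we may assume that, for $v\in E$, the minimizer $x(v)$ of $f_v$ on $S$ is unique. It is then continuous on $E$. For the half-open cubes $Q$ of an $r$-grid put $E_Q=\{v\in E:x(v)\in Q\}$.

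Let $\tau=17/10$ in case (b) with $n=2$, and $\tau=2$ otherwise. We claim that for almost every $v\in E$ there is $K''$ with
$$|y-x(v)|^\tau\le K''\Delta_v(y),\qquad y\in S.\tag{5.3}$$
For $\tau=2$ this is Lemma 2.1. Consider case (b) with $n=2$. If $J\ne\emptyset$, then $S$ has at most one point. If $J=\emptyset$, then $S$ is a compact subset of a $C^1$-curve and meets $O(1/r)$ cubes. Moreover $E_Q\subset\nabla f(Q)$ has diameter $O(r^{1/3})$.

Put $\phi(v)=-\min_Sf_v$ and $\rho=r^{7/10}$. For each of the four signed coordinate vectors $u$, consider the inequality
$$\phi(v+\rho u)-\phi(v)\le\rho\big(\langle u,x(v)\rangle+r\big).\tag{5.4}$$
By convexity it holds at $v\in E_Q$ whenever $v+tu\in E_Q$ for some $t\ge\rho$. So the points of $E_Q$ at which it fails meet each line parallel to $u$ in a set of diameter at most $\rho$. The total measure of these points, over all $Q$, is $O(r^{-1}r^{1/3}\rho)=O(r^{1/30})$.

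By the Borel-Cantelli lemma, almost every $v\in E$ satisfies (5.4) for all four $u$ and all small $r=2^{-k}$. Then
$$\Delta_v(y)\ge\rho\big(\|y-x(v)\|_\infty-r\big),\qquad y\in S.$$
Choosing $r$ with $2r\le\|y-x(v)\|_\infty<4r$ proves (5.3) near $x(v)$. Uniqueness of the minimizer and compactness extend it to $S$. This proves the claim, and after a further countable division we may take $K''$ fixed.

*Step 3: translation.* For each cube meeting $S$ choose $x_Q\in Q\cap S$, and put $\nu_Q=\nabla g_i(x_Q)$. By (2.1),
$$|\langle\nu_Q,x'-x\rangle|\le C\max(r,|x'-x|)^s,\qquad x\in Q\cap S,\ x'\in S.\tag{5.5}$$

Suppose that $v$ and $v'=v+\theta\nu_Q$ both lie in $E_Q$, with minimizers $x$ and $x'$. Since $\ell_{v'}(x')=0$, we have $\ell_v(x')=\theta\langle\nu_Q,e(x')\rangle$. Hence $|\theta|\le2|\ell_v(x')|$ for small $r$.

In case (a), $\ell_v(x')=\ell_v(x')-\ell_v(x)$ tends to zero with $r$, uniformly. In case (b), the optimality of $x'$ and (5.5) give $\Delta_v(x')\le C|\theta|r^s$, and (5.2) then gives $|\theta|\le Cr^{s\alpha}$. In case (a) we have $\tau=s$, and in case (b) we have $s<\tau<s^2=s+s\alpha$. So in both cases there are numbers $\theta_r>0$, independent of $Q$, $v$ and $v'$, with
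$$|\theta|<\theta_r,\qquad\theta_r=o(r^{\tau-s}).$$

Fix an integer $L$ and consider the sets
$$E_Q+l\theta_r\nu_Q,\qquad l=1,\dots,L .$$
Those with the same $Q$ are disjoint. Suppose that $v+l\theta_r\nu_Q=v'+l'\theta_r\nu_{Q'}$, where $v\in E_Q$, $v'\in E_{Q'}$, and the minimizers satisfy $R:=|x-x'|\ge r$. By (5.3) and (5.5),
$$R^\tau/K''\le\Delta_v(x')+\Delta_{v'}(x)=\langle v'-v,x'-x\rangle\le CL\theta_rR^s .$$
This implies $r^{\tau-s}\le CL\theta_r$, which is false for small $r$.

So the overlap of the translated sets is bounded in terms of $n$. For small $r$ they lie in the ball about $0$ of radius $K+1$. Hence $L|E|\le C$ with $C$ independent of $L$, and $|E|=0$. ∎

Theorems 4.1 and 5.1 give the exact smoothness for the conclusion of Spingarn and Rockafellar, with quadratic growth in the role of second-order sufficiency.

COROLLARY 5.1. *Let $p=m\ge1$ and $0<\alpha\le1$. The assertion that, for all $C^{1,\alpha}$-data on $\mathbb R^n$ and almost every $(v,b)$, every local minimizer of $P(v,b)$ is nondegenerate holds if and only if $\alpha\ge(n-1)/(n+1)$.*

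We end by returning to the conditions of [11]. Given multipliers at $x$, put
$$L=f_v+\sum_{i\in I(x)}\lambda_i(g_i-b_i),\qquad T=\{u:\langle\nabla g_i(x),u\rangle=0,\ i\in I(x)\}.$$

COROLLARY 5.2. *Let $f$ and the $g_i$ be $C^1$ and admit approximate Hessians at every point. For almost every $(v,b)$, every local minimizer $x$ at which the gradients of the equality constraints are linearly independent has the following properties. It is nondegenerate, $L$ is twice Fréchet differentiable at $x$, and for every approximate Hessian $\partial_*^2L(x)$,*
$$\max_{M\in\partial_*^2L(x)}\langle Mu,u\rangle\ge\langle\nabla^2L(x)u,u\rangle>0,\qquad u\in T\setminus\{0\}.$$

PROOF. Nondegeneracy is Theorem 5.1(a). By Proposition 2.1, the data are twice differentiable outside a null set $N$, and for each $I$ the map
$$(x,\lambda)\mapsto\Big(\nabla f(x)+\sum_{i\in I}\lambda_i\nabla g_i(x),\ g_I(x)\Big)$$
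is Lipschitz on each of countably many sets covering $\mathbb R^{n+|I|}$. It therefore sends $N\times\mathbb R^{|I|}$ to a null set. So for almost every $(v,b)$ no Kuhn-Tucker point lies in $N$.

By (LI), each $u\in T$ is the initial velocity of a feasible $C^1$-curve through $x$ on which $g_{I(x)}$ is constant. On this curve $f_v=L$. Since $\nabla L(x)=0$, the second-order expansion of $L$ and (QG) give the strict inequality. The other inequality follows from Definition 2.2. ∎

At these minimizers, therefore, the second-order necessary condition of [11, Theorem 3.2] holds in strict form, without the local boundedness and regularity assumed there. For inequality-constrained problems with approximate Hessians everywhere, this covers every local minimizer of almost every perturbed problem.
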